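\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\providecommand{\C}{}\renewcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lie}{\mathfrak}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\LIME}{LIME}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\relu}{relu}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Classification of Algebraic Adversarial Attacks\\ on Explainability Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

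\begin{document}
\maketitle

\begin{abstract}
An algebraic adversarial attack uses a symmetry of a neural network to change an explanation while fixing the output exactly. Existing constructions need a first layer with a kernel. We remove this restriction and determine, at almost every input, which small output-preserving perturbations are attacks. For Smooth Grad and C-LIME on a Lipschitz network, all of them are, except the translation symmetries of the network. For integrated gradients on an analytic or ReLU network, with any base-point, all of them are, except an explicit group of coordinate rescalings. For every analytic attribution method satisfying completeness and missingness, there are no exceptions once the network uses all its features and the base-point is generic, and every nearby explanation with the correct sum can be produced. The classification also corrects an earlier claim about Smooth Grad.
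\end{abstract}

\section{Introduction}

Post-hoc explainability models are used to audit the predictions of neural networks. Such an audit is weakened if two nearly identical inputs with the same output receive different explanations. Pairs of this kind are usually found by numerical optimisation \cite{Ghorbani,Dombrowski}, which does not tell us when they exist or which explanations they can produce.

Simpson et al.\ \cite{SimpsonIG,Simpson} proposed to obtain these pairs from symmetry. For a network with first layer $x\mapsto Wx+b$, they use the group
\[
G_W=P_W\ltimes\ker W,\qquad P_W=\{g\in \mathrm{GL}_n(\R): Wg=W\}.
\]
Their main results state that elements of $G_W$ attack invariant base-point attribution methods, Smooth Grad and LIME \cite[Theorems 5.5, 5.11 and 5.13]{Simpson}. Three problems remain. First, $G_W$ is trivial when $\rank W=n$, as is typical for a first layer with at least $n$ neurons. Second, the theorem on base-point methods assumes that the two explanations agree only on a null set of directions and base-points, which is close to its conclusion. Third, the theorem on Smooth Grad is incorrect: no element of $G_W$ changes that explanation (Corollary \ref{cor:GW}).

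We address these problems by allowing non-linear symmetries and then finding exactly which perturbations an explainability model fails to register. We make three contributions, each valid at almost every input and for a first layer of any rank.
\begin{enumerate}
\item For base-point methods on analytic networks, we replace the invariance and null-set assumptions by analyticity and two standard axioms. If the gradient at the base-point has no zero entry, every small non-zero output-preserving perturbation is an attack, and the attacker can prescribe the new explanation (Theorem \ref{thm:BAM}).
\item For integrated gradients, we classify the small attacks on every analytic or piecewise affine network, for every base-point (Theorem \ref{thm:IG}). The only immune analytic networks are the power series in a single monomial.
\item For Smooth Grad and C-LIME, we classify the small attacks on every Lipschitz network (Theorem \ref{thm:SG}). Attacks exist unless the network is a function of a single linear form.
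\end{enumerate}

Section 2 reviews earlier work and Section 3 fixes definitions. Section 4 constructs the symmetries. Section 5 proves the three theorems and computes the dimension of the set of reachable explanations. Section 6 tests the hypotheses on examples, and Section 7 lists open questions.

\section{Related Work}

\subsection{Adversarial Explainability}

Ghorbani et al.\ \cite{Ghorbani} showed experimentally that explanations can be changed while the predicted label is kept. Dombrowski et al.\ \cite{Dombrowski} reach approximate targets with an approximately constant output. They view an attack as motion along a level set, and bound the change in the normalised gradient from above by the curvature of that set. We adopt their viewpoint and prove results in the other direction, namely existence and lower bounds. Balasubramanian et al.\ \cite{LST} traverse level sets numerically by stepping orthogonally to the gradient.

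Anders et al.\ \cite{Anders} and Bilodeau et al.\ \cite{Bilodeau} prove negative results about explanations by varying the model. Here the model is fixed and only the input moves. Sarpong and Commey \cite{Survey} give a recent survey of attribution axioms and failure modes. The closest results we know with a fixed model and an exactly preserved output are those of \cite{SimpsonIG,Simpson}.

\subsection{Symmetry and Degenerate Hessians}

Crabb\'e and van der Schaar \cite{Crabbe} study how explanations transform under a given symmetry group of a network. We need a converse: if the explanation does not change, must the perturbation be a symmetry of a specified kind?

This is a version of Hesse's question, which asks whether a function with everywhere singular Hessian is degenerate in a fixed direction. The answer is negative in general, by examples of Gordan and Noether \cite{GN} and Sacksteder \cite{Sacksteder}. It is positive in rank one, by the cylinder theorem of Hartman and Nirenberg \cite{HN}. Proposition \ref{prop:hesse} gives a positive answer in every rank for Gaussian smoothings of Lipschitz functions. Its proof uses the classical technique of following the Hessian along the affine fibres of the gradient \cite{HN,Abe}.

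Fassarella \cite{Fassarella} solved the logarithmic form of Hesse's problem for Laurent polynomials. Proposition \ref{prop:log} is the power series form of his result, and we include a proof. We have not seen either kind of rigidity applied to explainability models.

\section{Classical and Algebraic Adversarial Attacks}

Throughout, $n\ge2$. A \emph{network} is a locally Lipschitz function $F:\R^n\to\R$ that is real-analytic on an open set of full measure. This covers finite compositions of analytic layers, ReLU and max-pooling. We call $F$ \emph{analytic} if it is real-analytic everywhere, as with tanh, softplus, GELU and softmax. We call it \emph{piecewise affine} if it is affine on each cell of a finite arrangement of hyperplanes, as with ReLU and max-pooling.

We often use the fact that a non-zero analytic function on a connected open set vanishes only on a null set. A point $x$ is \emph{regular} if $F$ is analytic near $x$ and either $\nabla F(x)\ne0$ or $F$ is constant near $x$. Almost every point is regular. Near a regular point, the level set of $F$ is a manifold of dimension $n-1$ or $n$.

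\begin{definition}[\cite{Simpson}]\label{def:attack}
Let $\phi(x)$ denote an explanation of $F$ at $x$. A point $\tilde x$ is an \emph{adversarial attack} at $x$ with threshold $\varepsilon$ if
\begin{enumerate}
\item $\|\tilde x-x\|_\infty\le\varepsilon$,
\item $F(\tilde x)=F(x)$,
\item $\phi(\tilde x)\ne\phi(x)$.
\end{enumerate}
\end{definition}

When no threshold is named, we take $\varepsilon=\|\tilde x-x\|_\infty$.

\begin{definition}
An attack is \emph{algebraic} if $\tilde x=g_1(x)$ for a one-parameter group $(g_t)_{t\in\R}$ of diffeomorphisms of $\R^n$ with $F\circ g_t=F$. We say that $\phi$ is \emph{vulnerable} at $x$ if algebraic attacks at $x$ exist for every threshold $\varepsilon>0$.
\end{definition}

These attacks are also algebraic in the sense of \cite[Definition 3.2]{Simpson}, which allows any group action. Section 4 provides the groups. Condition 3 will be reduced to a Jacobian computation by the following standard facts.

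\begin{proposition}\label{prop:fibres}
Let $O\subseteq\R^m$ be open and let $\Phi:O\to\R^m$ be smooth.
\begin{enumerate}
\item Suppose a subspace $K$ lies in $\ker D\Phi$ throughout $O$, and $\ker D\Phi(z)=K$. Then for $\tilde z$ near $z$, we have $\Phi(\tilde z)=\Phi(z)$ if and only if $\tilde z-z\in K$.
\item If $\det D\Phi\ne0$ almost everywhere, then $\Phi^{-1}(\Phi(z))$ is countable for almost every $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $h$ be the orthogonal projection of $\tilde z-z$ onto $K^\perp$. On a Euclidean ball about $z$,
\[
\Phi(\tilde z)=\Phi(z+h)=\Phi(z)+D\Phi(z)h+o(\|h\|),
\]
and $D\Phi(z)$ is injective on $K^\perp$.

2. The critical values form a null set by Sard's theorem. The set where $\det D\Phi\neq0$ is covered by countably many open sets on which $\Phi$ is a diffeomorphism. Hence the preimage of the critical values is null. The fibre through any other point is discrete.
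\end{proof}

\section{Groups of Neural Network Symmetries}

\subsection{Affine Symmetries}

Fix a base-point $x'$. For $v\in\R^n$, define the rescaling
\[
s_v(y)=x'+(e^{v_1},\dots,e^{v_n})\odot(y-x'),
\]
where $\odot$ is the entrywise product. The translations and the rescalings that preserve $F$ have Lie algebras
\begin{align*}
\lie t_F&=\{v: F(y+tv)=F(y)\text{ for all }y\in\R^n,\ t\in\R\},\\
\lie d_F&=\{v: F(s_{tv}(y))=F(y)\text{ for all }y\in\R^n,\ t\in\R\}.
\end{align*}
We call $F$ a \emph{ridge function} if $F(y)=h(\langle a,y\rangle)$ for some $h$ and $a$. This is equivalent to $\dim\lie t_F\ge n-1$.

If $F(y)=f(Wy+b)$, then $W(g\cdot x)=Wx$ for every $g\in G_W$. Therefore
\begin{equation}\label{eq:orbit}
g\cdot x-x\in\ker W\subseteq\lie t_F .
\end{equation}

\subsection{Non-linear Symmetries}

The two algebras above are often zero. Non-linear symmetries, however, are always available.

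\begin{proposition}\label{prop:flow}
Let $x$ be regular. For every $\tilde x$ sufficiently close to $x$ with $F(\tilde x)=F(x)$, there is a one-parameter group of diffeomorphisms $(g_t)$ with $F\circ g_t=F$ and $g_1(x)=\tilde x$. In particular, all sufficiently small attacks at $x$ are algebraic.
\end{proposition}

\begin{proof}
Choose a smooth chart $\psi$ from a neighbourhood $V$ of $x$ onto a ball $B$, with $\psi(x)=0$. If $\nabla F(x)\ne0$, take $F-F(x)$ as its first coordinate. Otherwise take $V$ so small that $F$ is constant on it.

Let $\tilde x\in V$ satisfy $F(\tilde x)=F(x)$, and let $\chi\in C_c^\infty(B)$ equal $1$ on the segment from $0$ to $\psi(\tilde x)$. Pull back the vector field $z\mapsto\chi(z)\psi(\tilde x)$ and extend it by zero. The resulting field has compact support and annihilates $F$. Its flow exists for all time, preserves $F$, and takes $x$ to $\tilde x$ at time $1$.
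\end{proof}

\begin{remark}\label{rem:fields}
If $F$ is analytic and $L$-Lipschitz, explicit generators are
\[
X_{ij}=(\partial_jF)\,e_i-(\partial_iF)\,e_j .
\]
These fields are bounded, annihilate $F$, and span $\nabla F^\perp$ wherever $\nabla F\ne0$. Their flows satisfy conditions 1 and 2 of Definition \ref{def:attack} for $L|t|\le\varepsilon$.
\end{remark}

\section{Algebraic Adversarial Attacks on Explainability Models}

We now turn to condition 3. We treat general base-point methods, then integrated gradients, and then Smooth Grad and LIME.

\subsection{Base-point Attribution Methods}

Fix $F$ and $x'$, and write $A(x)=A(x,x',F)\in\R^n$ for the attribution. We use two standard axioms \cite{IG,SHAP,Survey}:
\begin{align*}
\text{completeness:}&\quad \textstyle\sum_iA_i(x)=F(x)-F(x'),\\
\text{missingness:}&\quad A_i(x)=0\text{ whenever }x_i=x_i'.
\end{align*}
For example, let $\kappa_1,\dots,\kappa_n$ be piecewise $C^1$ functions on $[0,1]$ running from $0$ to $1$, and put $\gamma_i(t)=x_i'+\kappa_i(t)(x_i-x_i')$. The path method
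\[
A_i(x)=(x_i-x_i')\int_0^1\partial_iF(\gamma(t))\,\kappa_i'(t)\dd t
\]
satisfies both axioms, and it is analytic in $x$ when $F$ is analytic. The same holds for finite averages of such methods. This includes integrated gradients and Baseline Shapley \cite{BShap}.

\begin{theorem}\label{thm:BAM}
Let $F$ be analytic, with $\partial_iF(x')\ne0$ for all $i$. Let $A:\R^n\to\R^n$ be any analytic map satisfying completeness and missingness. Then the following hold for almost every $x$.
\begin{enumerate}
\item Every $\tilde x\ne x$ sufficiently close to $x$ with $F(\tilde x)=F(x)$ is an algebraic attack.
\item Only countably many points of $\R^n$ have the same explanation as $x$.
\item There is $c>0$ such that, for all small $\varepsilon>0$, every $a\in\R^n$ with
\[
\textstyle\sum_ia_i=F(x)-F(x'),\qquad 0<\|a-A(x)\|_\infty\le c\varepsilon
\]
equals $A(\tilde x)$ for an algebraic attack $\tilde x$ with threshold $\varepsilon$.
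\end{enumerate}
If $F$ depends on each of its features, the hypothesis on $x'$ holds for almost every base-point.
\end{theorem}

\begin{proof}
By missingness, $A_i$ vanishes on the hyperplane $x_i=x_i'$, so $\partial_jA_i(x')=0$ for $j\ne i$. Differentiating the completeness identity then gives $\partial_iA_i(x')=\partial_iF(x')$. Thus
\[
\det DA(x')=\prod_i\partial_iF(x')\ne0 .
\]
Since $\det DA$ is analytic, it is non-zero almost everywhere. Part 2 follows from Proposition \ref{prop:fibres}.

Let $x$ be regular with $\det DA(x)\ne0$. Then $A$ is a diffeomorphism near $x$, and part 1 follows from Proposition \ref{prop:flow}. For part 3, put $\tilde x=A^{-1}(a)$, using the local inverse. This inverse is Lipschitz near $A(x)$, which gives $\|\tilde x-x\|_\infty\le\varepsilon$ for a suitable $c$. Completeness gives $F(\tilde x)=F(x')+\sum_ia_i=F(x)$.

Finally, if no $\partial_iF$ vanishes identically, their product vanishes only on a null set.
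\end{proof}

When the first layer has a kernel, part 2 shows that all but countably many points of the orbit $G_W\cdot x=x+\ker W$ are attacks. For this class of methods, no null-set assumption is therefore needed.

\subsection{Integrated Gradients}

Integrated gradients \cite{IG} is
\[
\IG(x)=(x-x')\odot\int_0^1\nabla F(x'+t(x-x'))\dd t .
\]
Call a ray from $x'$ \emph{good} if $F$ is differentiable at almost every point of it. Almost every ray is good, and $\IG$ is defined on each good ray.

For this method we can remove the condition on the base-point and also treat ReLU networks. The reason is that $\IG$ is a gradient in logarithmic coordinates. Write $\theta_i=y_i\,\partial/\partial y_i$, and call $(\theta_i\theta_jU)_{i,j}$ the \emph{logarithmic Hessian} of $U$.

\begin{proposition}\label{prop:log}
Let $U(y)=\sum_{\alpha\in S}a_\alpha y^\alpha$ be a convergent power series, where $S\subseteq\N^n\setminus\{0\}$ and all $a_\alpha\ne0$. Near $0$, the kernel of its logarithmic Hessian contains $S^\perp$ everywhere and equals $S^\perp$ almost everywhere.
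\end{proposition}

\begin{proof}
The logarithmic Hessian is $H=\sum_{\alpha\in S}a_\alpha y^\alpha\,\alpha\alpha^t$, which annihilates $S^\perp$. Let $r=\dim\operatorname{span}S$. We may assume $r\ge1$, and it suffices to find an $r\times r$ minor that is not identically zero.

Choose a projection $\pi$ onto $r$ coordinates that is injective on $\operatorname{span}S$. By the Cauchy--Binet formula, the corresponding principal minor is
\begin{equation}\label{eq:CB}
\sum_{B}\det(\pi B)^2\prod_{\alpha\in B}a_\alpha y^\alpha ,
\end{equation}
where $B\subseteq S$ runs over the bases of $\operatorname{span}S$. Each basis contributes a non-zero term.

Give $\alpha$ the weight $\langle\omega,\alpha\rangle$, where the entries of $\omega$ are positive and rationally independent. Distinct exponents have distinct weights, and only finitely many weights lie below any bound. For $k=1,\dots,r$, let $\beta^k$ be the lightest element of $S$ outside the span of $\beta^1,\dots,\beta^{k-1}$.

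Let $\alpha^1,\dots,\alpha^r$ be any basis in $S$, listed by increasing weight. One of $\alpha^1,\dots,\alpha^k$ lies outside the span of $\beta^1,\dots,\beta^{k-1}$, so $\alpha^k$ is at least as heavy as $\beta^k$. Hence $\{\beta^1,\dots,\beta^r\}$ is the unique basis of least total weight, and its term in \eqref{eq:CB} cannot cancel.
\end{proof}

On a piecewise affine network, $\IG$ has a closed form.

\begin{proposition}\label{prop:closed}
Let $F$ be piecewise affine and fix $x'$. For almost every $x$ there are non-zero, pairwise non-proportional vectors $d_1,\dots,d_k$ and non-zero numbers $\beta_1,\dots,\beta_k$, with $k\ge0$, such that
\begin{equation}\label{eq:closed}
\IG(y)=(y-x')\odot\Big(w+\sum_{j=1}^k\frac{\beta_j\,d_j}{\langle d_j,y-x'\rangle}\Big),\qquad w=\nabla F(x),
\end{equation}
for all $y$ near $x$. The $d_j$ are normals of hyperplanes crossed between $x'$ and $x$. Only finitely many such formulas occur as $x$ varies.
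\end{proposition}

\begin{proof}
Translate so that $x'=0$. For almost every $x$, the point $x$ lies on no hyperplane of the arrangement, and the segment $(0,x]$ avoids all intersections of two of them. For $y$ near such an $x$, the segment $(0,y]$ passes through a fixed sequence of cells.

Write $F=\langle w_j,\cdot\rangle+b_j$ on these cells, for $j=0,\dots,k$. Put $d_j=w_j-w_{j-1}$ and $\beta_j=b_j-b_{j-1}$. By continuity, $\langle d_j,\cdot\rangle+\beta_j$ vanishes on the $j$-th hyperplane crossed, which does not contain $0$. If $d_j\ne0$, the crossing time is therefore $t_j=-\beta_j/\langle d_j,y\rangle$. Summation by parts gives
\[
\int_0^1\nabla F(ty)\dd t=w_k-\sum_{j=1}^kt_jd_j .
\]
Discard the terms with $d_j=0$. Since $d/\langle d,y\rangle$ is unchanged when $d$ is rescaled, we may merge proportional $d_j$ by adding their $\beta_j$, and discard any zero sums. The formula depends only on the sequence of cells, for which there are finitely many choices.
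\end{proof}

\begin{theorem}\label{thm:IG}
Let $x'$ be any base-point, and let $F$ be analytic or piecewise affine. Define a subspace $\lie d$ as follows.
\begin{enumerate}
\item If $F$ is analytic, let $\lie d=\lie d_F$. This equals $S^\perp$, where $S$ is the set of non-zero exponents occurring in the Taylor series of $F$ at $x'$.
\item If $F$ is piecewise affine, use the data of \eqref{eq:closed} at $x$ and let
\[
\lie d=\{v: v\odot w=0,\ \ v\odot d_j\in\R d_j\text{ for all }j\}.
\]
\end{enumerate}
Then for almost every $x$, a sufficiently close point $\tilde x$ with $F(\tilde x)=F(x)$ is an algebraic attack on $\IG$ if and only if
\[
\tilde x\notin\{s_v(x):v\in\lie d\}.
\]
\end{theorem}

\begin{proof}
Translate so that $x'=0$, and put $H(y)=D\IG(y)\operatorname{diag}(y)$. We claim that for almost every $x$,
\begin{equation}\label{eq:kerIG}
H(y)\text{ is symmetric and }\ker H(y)=\lie d\quad\text{for all $y$ near $x$.}
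\end{equation}
Suppose this holds, and that $x$ is regular with no zero coordinate. The map $v\mapsto s_v(x)$ is a diffeomorphism onto the orthant containing $x$. The map $v\mapsto\IG(s_v(x))$ has Jacobian $H(s_v(x))$. The theorem then follows from Propositions \ref{prop:fibres} and \ref{prop:flow}.

\emph{Analytic networks.} Write $F=F(0)+\sum_{\alpha\in S}c_\alpha y^\alpha$ near $0$. We have $v\in\lie d_F$ exactly when the analytic function $\sum_iv_i\theta_iF$ vanishes identically. Its Taylor series is $\sum c_\alpha\langle v,\alpha\rangle y^\alpha$, so $\lie d_F=S^\perp$.

Termwise integration gives the known rule for $\IG$ on monomials \cite{Lundstrom}:
\[
\IG_i(y)=\sum_{\alpha\in S}\frac{\alpha_i}{|\alpha|}c_\alpha y^\alpha=\theta_iU(y),\qquad U=\sum_{\alpha\in S}\frac{c_\alpha}{|\alpha|}y^\alpha .
\]
So $H$ is the logarithmic Hessian of $U$ near $0$. Since $H$ is analytic on $\R^n$, it is symmetric and annihilates $S^\perp$ everywhere. By Proposition \ref{prop:log}, some minor of size $n-\dim S^\perp$ is not identically zero. Thus \eqref{eq:kerIG} holds outside the zero set of that minor.

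\emph{Piecewise affine networks.} Fix one of the formulas \eqref{eq:closed}, and regard it and the corresponding $H$ as rational functions on $\R^n$. The $i$-th component of the formula is $\theta_iU$, where
\[
U(y)=\langle w,y\rangle+\sum_j\beta_j\log|\langle d_j,y\rangle| .
\]
Again $H$ is the logarithmic Hessian of $U$.

Substitute $y_i=\eta_1\cdots\eta_i$, with all $\eta_i$ small and positive. Then $\log y=T\log\eta$ for an invertible matrix $T$. If $p$ is the index of the first non-zero entry of $d_j$, then
\[
\langle d_j,y\rangle=d_{j,p}\,\eta_1\cdots\eta_p\,(1+Q_j(\eta)),
\]
where $Q_j$ is a polynomial with $Q_j(0)=0$. Hence $U$ is the sum of an affine function of $\log\eta$ and a convergent power series in $\eta$. The affine part does not contribute to the logarithmic Hessian in $\eta$, which is $T^tH(y)T$.

By Proposition \ref{prop:log}, there is a fixed subspace $N$ with $\ker H(y)=N$ for almost every $y$ in some non-empty open set. Since $H$ is rational, $HN=0$ identically, and $\ker H=N$ outside a proper algebraic set. In particular, $N=\{v:Hv\equiv0\}$.

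It remains to identify $N$. We have $Hv\equiv0$ exactly when the rational function
\[
\sum_iv_i\theta_iU=\langle v\odot w,y\rangle+\sum_j\beta_j\frac{\langle v\odot d_j,y\rangle}{\langle d_j,y\rangle}
\]
is constant. This holds if $v\in\lie d$. Conversely, suppose it is constant. Multiply by $\langle d_j,y\rangle$ and evaluate at points of $d_j^\perp$ outside the other hyperplanes $d_l^\perp$. We find that $\langle v\odot d_j,\cdot\rangle$ vanishes on $d_j^\perp$, so $v\odot d_j\in\R d_j$. All the fractions are then constant, which forces $v\odot w=0$. Hence $N=\lie d$. As there are finitely many formulas, \eqref{eq:kerIG} follows.
\end{proof}

\begin{corollary}\label{cor:IG}
Let $x'$ be any base-point.
\begin{enumerate}
\item Let $F$ be analytic. If its Taylor series at $x'$ is a power series in a single monomial $(y-x')^\alpha$, then $\IG$ is vulnerable almost nowhere. Otherwise it is vulnerable almost everywhere.
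\item Let $F$ be piecewise affine. Then $\IG$ is vulnerable at almost every $x$ where $\nabla F(x)$ has at least two non-zero entries. At almost every $x$ where all entries are non-zero, every sufficiently small non-zero output-preserving perturbation is an algebraic attack.
\end{enumerate}
\end{corollary}

\begin{proof}
The level set through a regular point has dimension at least $n-1$, and the exceptional orbit has dimension $\dim\lie d$. So $\IG$ is vulnerable whenever $\dim\lie d\le n-2$. In part 2, $\dim\lie d$ is at most the number of zero entries of $w$.

In part 1, $\dim S^\perp\ge n-1$ exactly when $S\subseteq\N\alpha$ for some $\alpha$. If $F$ is constant, then $\IG=0$. If it is not, the orbit is then a hypersurface inside the level hypersurface, and the two coincide near $x$.
\end{proof}

Some networks belong to neither class, such as a ReLU network followed by a softmax. For these we still obtain existence.

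\begin{proposition}\label{prop:mixed}
Let $F$ be any network. For almost every base-point, $\IG$ is vulnerable at almost every $x$ where $\nabla F(x)$ has at least two non-zero entries.
\end{proposition}

\begin{proof}
After relabelling, it suffices to treat the open set $\Omega$ where $F$ is analytic and $\partial_1F\,\partial_2F\ne0$. Let $X=(\partial_2F)e_1-(\partial_1F)e_2$ and
\[
q(x)=\frac{(x-x')\odot\nabla F(x)}{\langle x-x',\nabla F(x)\rangle}.
\]
For fixed $x\in\Omega$, the derivative
\[
X\log\Big|\frac{q_1}{q_2}\Big|=\frac{\partial_2F}{x_1-x_1'}+\frac{\partial_1F}{x_2-x_2'}+X\log\Big|\frac{\partial_1F}{\partial_2F}\Big|
\]
is a non-constant rational function of $x'$. By Fubini's theorem, for almost every $x'$, the open subset $\Omega'\subseteq\Omega$ where $q$ is defined and $Xq\ne0$ has full measure in $\Omega$. Fix such an $x'$.

In $\Omega'$, the rays from $x'$ are transverse to the level sets. We can therefore cover $\Omega'$ by countably many coordinate boxes $(\omega,c)$, where $\omega\in\R^{n-1}$ labels the ray and $c=F$. Since $XF=0$ and $Xq\ne0$, we can arrange that in each box some $\partial q_i/\partial\omega_l$ never vanishes.

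Along a good ray with unit direction $e$, the radial derivatives of $\IG$ and $F$ are $e\odot\nabla F$ and $\langle e,\nabla F\rangle$. Hence
\[
\IG(\omega,c_2)-\IG(\omega,c_1)=\int_{c_1}^{c_2}q(\omega,c)\dd c .
\]
Suppose $\IG$ is vulnerable at neither of two distinct points $(\omega^0,c_1)$ and $(\omega^0,c_2)$ on a good ray. By Proposition \ref{prop:flow}, the left side is constant over good $\omega$ near $\omega^0$. Good rays are dense, so the right side is constant near $\omega^0$. This is impossible, because its $i$-th component has non-zero derivative in $\omega_l$.

Each good ray thus contains at most one non-vulnerable point in the box. The vulnerable points in the box form a countable intersection of projections of Borel sets, so they form a Lebesgue measurable set. Fubini's theorem completes the proof.
\end{proof}

\subsection{Smooth Grad and LIME}

In this subsection we assume that $\nabla F$ grows at most polynomially. Let $\Sigma$ be positive definite, let $a\sim\mathcal N(0,\Sigma)$ have density $\rho$, and put $u=F*\rho$. Smooth Grad \cite{SG} is
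\[
\SG(x)=\E\,\nabla F(x+a)=\nabla u(x).
\]
Finite samples are discussed in Remark \ref{rem:samples}. As in \cite{Simpson}, $\LIME$ means C-LIME, the slope $w$ of the minimiser of $\E(F(x+a)-c-\langle w,a\rangle)^2$ over $(c,w)$. That slope is $\Sigma^{-1}\E[aF(x+a)]$, which equals $\SG(x)$ by Gaussian integration by parts. This equivalence is due to Agarwal et al.\ \cite{Agarwal}.

The Jacobian of both explanations is the Hessian of $u$. The next proposition shows that its kernel does not turn as the input moves.

\begin{proposition}\label{prop:hesse}
Let $u:\R^n\to\R$ extend to an entire function on $\C^n$, and let $H$ be its Hessian. Suppose that, on $\R^n$, either $H$ is bounded or $\rank H\le1$. Put $K=\{v\in\R^n:Hv\equiv0\}$. Then $\ker H(y)=K$ for almost every $y\in\R^n$.
\end{proposition}

\begin{proof}
Let $r$ be the largest rank of $H$ on $\R^n$. It is attained on an open set of full measure. We may assume $0<r<n$. By the constant rank theorem, there is a connected open set $V$ that $\nabla u$ submerses, with connected fibres, onto an $r$-dimensional submanifold $M$. We may also assume that $\ker H$ has a smooth frame on $V$.

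At a point $y$ of the fibre over $p\in M$, the tangent space of the fibre is
\[
\ker H(y)=(\operatorname{im}H(y))^\perp=(T_pM)^\perp .
\]
This depends only on $p$, so the fibre is an open subset of $y+\ker H(y)$. By the identity theorem, $\nabla u$ is constant on the whole complex affine space $y+\ker H(y)\otimes\C$.

Let $v$ be a smooth section of $\ker H$ over $V$. Then $\nabla u(y+tv(y))=\nabla u(y)$ for all $y\in V$ and $t\in\C$. Differentiating in $y$ gives
\begin{equation}\label{eq:transport}
H(y+tv(y))\,\big(\Id+tDv(y)\big)=H(y).
\end{equation}
Fix $y$, let $N=\ker H(y)$, and let $P$ be the orthogonal projection onto $N^\perp$. The matrix $H(y+tv(y))$ is symmetric, and it annihilates $N$ because $\nabla u$ is constant on $y+N\otimes\C$. It therefore equals $PH(y+tv(y))P$. Let $B(t)$ be its restriction to $N^\perp\otimes\C$, and let $C=P\,Dv(y)|_{N^\perp}$. Then \eqref{eq:transport} gives
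\[
B(t)(\Id+tC)=B(0)\qquad\text{for all }t\in\C .
\]
Since $B(0)$ is invertible, so is $\Id+tC$ for every complex $t$. Hence $C$ is nilpotent, and
\[
B(t)=B(0)\big(\Id-tC+t^2C^2-\cdots\big)
\]
is a polynomial in $t$. If $H$ is bounded on $\R^n$, this polynomial is bounded for real $t$. It is then constant, so $C=0$. If $r=1$, nilpotency already gives $C=0$.

In either case $H(y+tv(y))=H(y)$, and \eqref{eq:transport} becomes $H(y)Dv(y)=0$. So every partial derivative of a section of $\ker H$ is again a section. For a frame $v_1,\dots,v_{n-r}$, each partial derivative of $v_1\wedge\dots\wedge v_{n-r}$ is thus a multiple of that product. It follows that $\ker H$ is a constant subspace $N$ on $V$. By analyticity, $HN=0$ on $\R^n$, so $N=K$. Therefore $\ker H=K$ wherever the rank is $r$.
\end{proof}

\begin{theorem}\label{thm:SG}
Let $\phi$ be $\SG$ or $\LIME$, with any positive definite $\Sigma$.
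\begin{enumerate}
\item If $v\in\lie t_F$, then $\phi(x+v)=\phi(x)$ for every $x$.
\item Let $F$ be Lipschitz. For almost every $x$, a sufficiently close point $\tilde x$ with $F(\tilde x)=F(x)$ is an algebraic attack if and only if
\[
\tilde x-x\notin\lie t_F .
\]
Moreover, the points of $\R^n$ with the same output and explanation as $x$ form countably many cosets of $\lie t_F$.
\item Whether or not $F$ is Lipschitz, $\phi$ is vulnerable almost everywhere if $F$ is not a ridge function. If $F$ is a ridge function, $\phi$ is vulnerable at no regular point with $\nabla F\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 holds because convolution and differentiation commute with translations.

The integral $u(z)=\int F(y)\rho(z-y)\dd y$ converges locally uniformly for $z\in\C^n$, so $u$ is entire. Let $H$ and $K$ be as in Proposition \ref{prop:hesse}. For $v\in K$, the derivative $\langle\nabla u,v\rangle$ is a constant $\lambda(v)$. For each $t\in\R$, the function
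\[
f(y)=F(y+tv)-F(y)-t\lambda(v)
\]
is continuous, has polynomial growth, and satisfies $f*\rho=0$. The Fourier transform of $\rho$ has no zeros, so $f=0$. Consequently
\begin{equation}\label{eq:lambda}
F(y+tv)=F(y)+t\lambda(v)\quad(v\in K),\qquad \lie t_F=\{v\in K:\lambda(v)=0\},
\end{equation}
where the inclusion $\lie t_F\subseteq K$ comes from part 1.

For part 2, $\partial_i\partial_ju=(\partial_iF)*(\partial_j\rho)$ is bounded, since $\partial_iF$ is bounded and $\partial_j\rho$ is integrable. By Proposition \ref{prop:hesse}, $\ker H(x)=K$ for almost every $x$. For $\tilde x$ near such an $x$, Proposition \ref{prop:fibres} shows that $\phi(\tilde x)=\phi(x)$ exactly when $\tilde x-x\in K$. If also $F(\tilde x)=F(x)$, this is equivalent to $\tilde x-x\in\lie t_F$ by \eqref{eq:lambda}. Proposition \ref{prop:flow} makes the attacks algebraic.

Next let $P$ be the orthogonal projection onto $K^\perp$. The map $\nabla u$ is invariant under translations by $K$, and $P\nabla u:K^\perp\to K^\perp$ has invertible Jacobian almost everywhere. By Proposition \ref{prop:fibres}, the fibre of $\phi$ through almost every $x$ consists of countably many cosets of $K$. By \eqref{eq:lambda}, each of them meets a level set of $F$ in one coset of $\lie t_F$ or not at all.

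For part 3, suppose $F$ is not a ridge function. If $\rank H\ge2$ somewhere, then this holds almost everywhere. At a regular point of this kind, $\ker H(x)$ has dimension at most $n-2$ and cannot contain the tangent space of the level set. So $\phi$ is vulnerable at $x$. If instead $\rank H\le1$ everywhere, Proposition \ref{prop:hesse} still applies, and so does the proof of part 2. Vulnerability then follows from $\dim\lie t_F\le n-2$.

Finally, near a regular point with $\nabla F\ne0$, the level set of a ridge function is $x+\lie t_F$. Part 1 applies.
\end{proof}

\begin{remark}\label{rem:samples}
In \cite{Simpson}, Smooth Grad is the random average $\frac1d\sum_{i=1}^d\nabla F(x+a_i)$, whose mean is $\SG(x)$. If the means at two points differ, so do the distributions. If the points differ by an element of $\lie t_F$, the averages agree sample by sample. Theorem \ref{thm:SG} therefore also holds, for every $d$, when the explanation is understood as the distribution of this average.
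\end{remark}

We can now describe the effect of the first-layer group exactly.

\begin{corollary}\label{cor:GW}
Let $F(y)=f(Wy+b)$ and $g\in G_W$. Then $\SG(g\cdot x)=\SG(x)$ and $\LIME(g\cdot x)=\LIME(x)$ for all $x$. Wherever $\IG(x)$ is defined,
\begin{equation}\label{eq:GW}
\IG(g\cdot x)-\IG(x)=(g\cdot x-x)\odot\int_0^1\nabla F(x'+t(x-x'))\dd t .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:orbit}, $k=g\cdot x-x$ lies in $\lie t_F$. The first claim is part 1 of Theorem \ref{thm:SG}. The second follows from $\nabla F(x'+t(x+k-x'))=\nabla F(x'+t(x-x'))$.
\end{proof}

Thus \cite[Theorem 5.11]{Simpson} does not hold, and the transfer to LIME in \cite[Theorem 5.13]{Simpson} yields no attack from $G_W$. The attack on integrated gradients in \cite[Corollary 5.7]{Simpson} succeeds exactly when the right side of \eqref{eq:GW} is non-zero.

\subsection{Targeted Attacks}

The kernels computed above also determine which explanations can be reached.

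\begin{corollary}\label{cor:target}
Let $\phi=\IG$ and $m=\dim\lie d$ in the setting of Theorem \ref{thm:IG}, or let $\phi\in\{\SG,\LIME\}$ and $m=\dim\lie t_F$ with $F$ Lipschitz. The following hold for almost every $x$ with $\nabla F(x)\ne0$.
\begin{enumerate}
\item The map $\phi$ takes a neighbourhood of $x$ in its level set onto a submanifold $Y$ of dimension $n-1-m$. For $\IG$, this is an open subset of $\IG(x)+(\lie d+\R\mathbf 1)^\perp$, where $\mathbf 1=(1,\dots,1)$.
\item There is $c>0$ such that, for all small $\varepsilon>0$, every $a\in Y$ with $0<\|a-\phi(x)\|_\infty\le c\varepsilon$ is the explanation of an algebraic attack with threshold $\varepsilon$.
\end{enumerate}
In particular, if $m\le n-2$, the largest possible change of explanation is of exact order $\varepsilon$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
Restrict $\phi$ to the level set near $x$. For $\SG$, the kernel of its derivative at $y$ is $K\cap\nabla F(y)^\perp$, which is $\lie t_F$ by \eqref{eq:lambda}. For $\IG$, the kernel of $D\IG(y)$ is $(y-x')\odot\lie d$ by \eqref{eq:kerIG}, and it is tangent to the level set by completeness. In both cases the restriction has constant rank $n-1-m$. It is therefore locally a submersion onto a submanifold $Y$ of that dimension.

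For $\IG$, symmetry of $H$ gives $\operatorname{im}D\IG=\lie d^\perp$, and completeness fixes the sum of the entries. Hence $Y$ lies in the stated affine space. That space has dimension $n-1-m$, because $H(x)\mathbf 1=(x-x')\odot\nabla F(x)\ne0$ shows that $\mathbf 1\notin\lie d$.

A submersion has a Lipschitz local right inverse. Together with Proposition \ref{prop:flow}, this gives part 2 and the lower bound of order $\varepsilon$. The upper bound holds because $\phi$ is smooth near $x$.
\end{proof}

For a piecewise affine network, $e_i\in\lie d^\perp$ whenever $\partial_iF(x)\ne0$. An attacker can therefore make any small redistribution of integrated gradients among these features, while fixing the output and every other attribution. For an analytic Lipschitz network with $m\le n-2$, the derivative of $\phi$ along one of the fields $X_{ij}$ of Remark \ref{rem:fields} is non-zero. Its flow gives an attack at all small non-zero times, with no optimisation.

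\section{Examples}

All examples below are computed exactly, with $\Sigma=\Id$.

\subsection{A ReLU Network}

Let $F(x)=\relu(x_1)+\relu(x_2)$ on $\R^2$, with $x'=0$. Here $W=\Id$, so $G_W$ is trivial. In the positive quadrant, $\IG(x)=x$ and $\SG(x)=(\Psi(x_1),\Psi(x_2))$, where $\Psi$ is the standard normal distribution function. The point $x+(t,-t)$ attacks both explanations for small $t\ne0$. If the same formula is read on $\R^3$, then $G_W$ is non-trivial. It moves only $x_3$, however, and changes neither explanation.

\subsection{The Lipschitz Hypothesis}

Following Sacksteder's example \cite{Sacksteder}, let
\[
F(x)=x_1\cos x_3+x_2\sin x_3-x_4 .
\]
This function is analytic, has linear growth, and has $\lie t_F=0$. Its smoothing is $u=e^{-1/2}(x_1\cos x_3+x_2\sin x_3)-x_4$. Both $F$ and $\nabla u$ are constant on the line through any $x$ in the direction $(\cos x_3,\sin x_3,0,1)$. So in part 2 of Theorem \ref{thm:SG}, the Lipschitz condition cannot be relaxed to linear growth.

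\subsection{The Analyticity Hypothesis}

Let $\Lambda(y)=\relu(1-\|y\|_1)$ and $F(y)=\Lambda(y)+\Lambda(y-3\cdot\mathbf 1)$. Take $\|x'\|_1<1$ with no zero coordinate, so that all $\partial_iF(x')\ne0$. Take $\|x-3\cdot\mathbf 1\|_1<1$.

The network vanishes at every point that takes some coordinates from $x$ and the remaining ones from $x'$, with both sets non-empty. By symmetry, Baseline Shapley gives each feature the value $(F(x)-F(x'))/n$. It is therefore not vulnerable anywhere on this open set. Thus Theorem \ref{thm:BAM} does not extend to piecewise affine networks for all methods.

\subsection{Exceptional Inputs}

The network $F(x)=\sum_i\log\cosh x_i$ is analytic and Lipschitz, and its level set through $0$ is a single point. No explanation can be attacked there. The existence statements therefore cannot be extended from almost every input to every input.

\section{Conclusions and Future Work}

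Algebraic attacks do not depend on a narrow first layer. At almost every input, small output-preserving perturbations change the explanation unless they belong to an explicit abelian group. This group consists of translations for Smooth Grad and C-LIME on Lipschitz networks, and of coordinate rescalings for integrated gradients on analytic or piecewise affine networks. For analytic base-point methods, completeness and missingness already give the attacker full local control when the gradient at the base-point has no zero entry.

Two questions remain. Our neighbourhoods and the constant $c$ depend on the network and the input, and we have not estimated them for trained models. Also, for integrated gradients on networks that mix ReLU with analytic layers, Proposition \ref{prop:mixed} gives existence but not a classification.

\end{document}
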